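# How Fast Can the Relative Budget Grow? Round and Rollout Limits for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning (RL) can shorten a language model's reasoning and so raise its *relative budget*, the ratio of the token budget to the expected time-to-solution. Wachi et al. (2026) showed that the relative budget grows linearly over $m$ rounds, using order $m^3\log|\mathcal R|$ rollouts for a reward class $\mathcal R$, if every iterate has a gamma time-to-solution of shape $K$. We determine how far this rate can be improved when the assumptions concern only the base policy. We assume a discrete gamma law and a token-level form of anti-concentration. With $N$ rollouts and $d=\log|\mathcal R|$, the minimax relative budget is

$$\min\left\{\sqrt{N/d},\ \ m+(N/d)^{1/K}\right\}$$

up to one logarithmic factor. Linear growth therefore takes order $m^2d$ rollouts, which saves a factor of $m$, and no algorithm can save more than further logarithms. Under the original rollout schedule, for $K\ge3$ and problem sizes polynomial in $m$, the optimal growth is exactly $\Theta(m\log m)$. The lower bounds hold for arbitrary learners with noiseless feedback.

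## 1. Introduction

Reinforcement learning with verifiable rewards (RLVR) consumes two resources. Rollouts can be generated in parallel, whereas rounds of policy updates must be run in sequence. Allocating compute requires knowing how far one can replace the other.

Wachi et al. (2026) measure progress by the relative budget $\xi=H/\mathbb E[T]$, where $H$ is the token budget and $T$ is the time-to-solution. Their online analysis reaches relative budget $\xi$ in $O(\xi)$ rounds of $O(\xi^2d)$ rollouts each. It gives no lower bound on either resource. It also assumes that $T$ remains gamma distributed after every update, which constrains the algorithm's output as well as the task.

We keep the gamma law for the base policy only. In place of the assumption on later iterates, we ask that each unsolved token position carry its share of the upside reward variance. Our results are as follows.

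**Linear growth with fewer rollouts** (Theorem 5.1). An on-policy trust-region method reaches relative budget $\xi$ in $O(\xi)$ rounds of $O(\xi d)$ rollouts each. It needs no gamma or left-tail assumption.

**Lower bounds for all learners** (Theorems 6.1 and 6.2). A total of $\widetilde\Omega(\xi^2d)$ rollouts is necessary, even with unlimited rounds. Moreover, $\widetilde\Omega(\xi)$ rounds are necessary unless the learner uses $\widetilde\Omega(\xi^Kd)$ rollouts.

**Minimax growth in three regimes** (Theorem 6.3). With $n$ rollouts per round, the optimal relative budget is, up to a logarithm:

- **Rollout-limited** ($n\le md$): $\sqrt{mn/d}$.
- **Round-limited** ($md\le n\le m^{K-1}d$): $m$, regardless of $n$.
- **Coverage-driven** ($n\ge m^{K-1}d$): $(mn/d)^{1/K}$.

For $K\ge3$, the schedule of Wachi et al. is round-limited. There we also determine the logarithm (Corollary 6.4).

## 2. Related Work

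**Reward variance and relative budgets.** The closest work is Wachi et al. (2026), which builds on the anti-concentration analysis of Setlur et al. (2025a). Setlur et al. (2025b) relate policy improvement to the variance of step-level advantages. We know of no earlier lower bound on the growth of the relative budget.

**Coverage in post-training.** Huang et al. (2026) bound the cost of policy optimization in terms of base-policy coverage. Mousavi-Hosseini and Erdogdu (2026) and Le (2026) prove barriers when correct responses are rare. In our setting, coverage accounts for the term $(N/d)^{1/K}$, and the other two terms need different arguments. Rajaraman et al. (2026) weaken coverage requirements through compositional structure, and Nishikawa and Suzuki (2026) give minimax rates for hierarchical rewards.

**Techniques.** Our algorithm combines forward training (Ross and Bagnell, 2010) with a randomized form of halving (Littlestone, 1988). Steering a known martingale is classical in coin flipping (Cleve and Impagliazzo, 1993). Revealing one hidden direction per round is the standard approach to parallel lower bounds (Nemirovski, 1994). Huang et al. (2022) prove round lower bounds for linear MDPs. We shrink a reward class by the sampling argument of Newman (1991).

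## 3. Preliminaries and Problem Statement

### 3.1 Reasoning with a Verifier

A prompt $x\sim\rho$ is extended by tokens from a finite set, giving prefixes $s_h=(x,a_1,\dots,a_h)$. A deterministic verifier $r$ marks some prefixes as correct, and $T_r$ is the length of the first correct prefix. We call $s_h$ *unsolved* if $T_r>h$. As in the gamma analysis of Wachi et al., the return is $R_r=\max\{0,H-T_r\}$ and the objective is $J(\pi)=\mathbb E_{\rho,\pi}[R_r]$.

The learner knows the base policy $\pi_b$ and a class $\mathcal R\ni r$ with $\log|\mathcal R|\le d$, where $d\ge1$. In each of $m$ rounds it chooses a policy and observes $n$ independent rollouts with their returns. It then outputs a policy $\hat\pi$. We measure its **effective relative budget**

$$\bar\xi:=\frac{H}{H-\mathbb E J(\hat\pi)}=\frac{H}{\mathbb E\min\{T_r,H\}},$$

where the expectation includes training. Always $\bar\xi\ge1$.

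**Notations.** We write $N=mn$, $\Lambda=\log(HN)$ and $z_+=\max\{z,0\}$. Logarithms are natural. The law $\mathrm{NB}(K,p)$ is that of the number of Bernoulli($p$) trials needed for $K$ successes.

### 3.2 The Known Growth Rate

Suppose that $T$ is gamma distributed with shape $K$ under every iterate. Theorem 6.4 of Wachi et al. states that, with probability $1-\delta$, their updates satisfy

$$\xi_i-\xi_0\ge \frac{i}{2K}-O_K(1)\qquad(i\le m),$$

using order $K\xi_i^2\log(m|\mathcal R|/\delta)$ rollouts in round $i$. It also gives $J=H(1-1/\xi_i)$ up to a term exponentially small in $\xi_i$. Thus their $\xi$ agrees asymptotically with $H/(H-J)$.

## 4. The Minimax Relative Budget Framework

### 4.1 Assumptions on the Base Policy

Define the normalized value and the advantage by

$$V_r(s)=\mathbb E_{\pi_b}[R_r/H\mid s],\qquad A_r(s,a)=V_r(sa)-V_r(s).$$

**Assumption 4.1** (Token-level anti-concentration). There is $\nu\in(0,1]$ such that, for every $r\in\mathcal R$ and every unsolved prefix $s$ of length less than $H/2$,

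$$\mathbb E_{a\sim\pi_b(\cdot\mid s)}\big[A_r(s,a)_+^2\big]\ge\nu/H.$$

On each prompt, the variance of $R_r/H$ is the sum of the $H$ expected squared advantages. Wachi et al. show that this variance is $\Theta(1)$ when the budget is balanced. Assumption 4.1 spreads it across positions. We take positive parts because avoiding rare setbacks need not give a large speedup.

**Assumption 4.2** (Discrete gamma base law). For every $r\in\mathcal R$ and every prompt, $T_r\sim\mathrm{NB}(K,p)$ under $\pi_b$, where $p=K\xi_0/H$.

Here $\xi_0$ is the initial relative budget. The gamma model of Wachi et al. approximates the *$K$-insight process*, in which each token yields an insight with probability $p$ and $K$ insights solve the problem. This process satisfies both assumptions; see the counting case in the proof of Lemma B.1.

### 4.2 Defining the Minimax Relative Budget

**Definition 4.3.** Let

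$$\Xi:=\inf_{(\rho,\pi_b,\mathcal R)}\ \sup_{\text{learner}}\ \min_{r\in\mathcal R}\ \bar\xi,$$

where the infimum ranges over instances that satisfy both assumptions and have $\log|\mathcal R|\le d$.

We fix $K\ge2$ and $\xi_0>0$. In Section 6 we also fix $\nu\le\nu_0$, where $\nu_0=\nu_0(K,\xi_0)>0$ is supplied by Lemma B.1. Constants $c,C>0$ depend only on these fixed quantities, and $H$ is sufficiently large in terms of them.

## 5. Achievable Growth in Online RL

### 5.1 Linear Growth without a Gamma Model

**Theorem 5.1** (On-policy growth). Suppose Assumption 4.1 holds. Let $S$ be a positive integer and let $\kappa\in[1,1+\log S]$, with

$$S\le m,\qquad \kappa e^\kappa S^2d\le N,\qquad \kappa S\le\sqrt H.$$

Then some learner achieves $\bar\xi\ge2^{-15}\nu\kappa S$. It samples only from its current policy, and each update has $\chi^2$-divergence at most $e^\kappa-1$ from the previous policy.

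The proof is in Appendix A.2. Each update tilts one block of positions toward the advantages of a verifier consistent with the data. Taking $\kappa=1$ gives linear growth with $O(md)$ rollouts per round.

The saving in rollouts comes from paying for $d$ once over the whole run. For this, the learner retains the set of consistent verifiers between rounds, whereas Wachi et al. discard past samples. The scale $\sqrt H$ is natural: a value that moves by $1/\sqrt H$ per token needs order $\sqrt H$ tokens to change by a constant.

### 5.2 Growth from the Left Tail

**Proposition 5.2** (Two-phase growth). Under Assumption 4.2, if $m\ge2$ and $1\le(N/d)^{1/K}\le\sqrt H$, then some learner achieves $\bar\xi\ge c(N/d)^{1/K}$.

The first phase proposes short solutions and the second filters them. The proof is in Appendix A.3.

## 6. Limits of Online RL

### 6.1 Lower Bounds on Rollouts and Rounds

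Both theorems below remain valid if the learner may choose its training prompts and traces freely.

**Theorem 6.1** (Rollout barrier). Suppose $C\Lambda\le d\le N$ and $\sqrt{N/d}\le\sqrt H/\Lambda$. There is an instance satisfying Assumptions 4.1 and 4.2 on which every learner with $N$ rollouts, using any number of rounds, has

$$\min_{r\in\mathcal R}\bar\xi\le C\Lambda\sqrt{N/d}.$$

In this instance the value follows a known random walk, and steering the walk too quickly triggers a stall. A hidden token played during a stall gives a large gain, but the next stall erases it. A rollout can therefore test essentially one stall, which covers about a $\xi^{-2}$ fraction of the candidate tokens.

**Theorem 6.2** (Round barrier). Suppose $Cm\Lambda\le d\le N$ and $m+(N/d)^{1/K}\le\sqrt H/\Lambda$. There is an instance satisfying Assumptions 4.1 and 4.2 on which every $m$-round learner with $N$ rollouts has

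$$\min_{r\in\mathcal R}\bar\xi\le C\Lambda\big(m+(N/d)^{1/K}\big).$$

Here a hidden key scrambles the directions of the walk. Each burst of fast progress installs a new key, and with good probability a round reveals at most one key. Both proofs are in Appendix B.

### 6.2 The Three Regimes

**Theorem 6.3** (Minimax relative budget). Let

$$\Gamma=\min\left\{\sqrt{N/d},\ \ m+(N/d)^{1/K}\right\}.$$

If $m\ge2$, $Cm\Lambda\le d\le N$ and $\Gamma\le\sqrt H/\Lambda$, then

$$c\,\Gamma\le\Xi\le C\,\Gamma\log(HN).$$

**Corollary 6.4** (Exact rate). Fix $K\ge3$ and $a\in(1,K-1]$. Let $m\to\infty$ with $n=\Theta(m^ad)$, where $H\ge m^3$ and $d\ge m^2$ are bounded by a fixed polynomial in $m$. Then

$$\Xi=\Theta(m\log m),$$

with constants that may also depend on $a$, on the polynomial and on the constants in the schedule.

The schedule of Wachi et al. corresponds to $a=2$. On our class of instances, their linear rate can thus be improved by a logarithmic factor and no more.

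**Remark 6.5** (Role of the assumptions). Without Assumption 4.1, our construction gives $\bar\xi\le C\Lambda(N/d)^{1/K}$ whenever $C\Lambda\le d\le N$ and $(N/d)^{1/K}\le\sqrt H/\Lambda$. For $K\ge4$, a gamma base law alone therefore cannot guarantee linear growth from $m^3d$ rollouts.

Our lower bounds are worst-case statements. We do not claim them for the plain $K$-insight process, or under the hypothesis that every iterate stays gamma.

## 7. Conclusion and Future Work

We have determined the minimax growth of the relative budget up to one logarithm, under assumptions on the base policy alone. Linear growth is achievable with a quadratic total number of rollouts. That number is necessary up to logarithms. For $K\ge3$, additional rollouts give only a logarithmic gain over a polynomially wide range.

Our learners enumerate $\mathcal R$ and compute values exactly, so the guarantees are statistical. It remains open whether an efficient gradient method attains them. The optimal dependence on $K$ and the logarithm in the other two regimes are also open.

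## Appendix A. Proofs from Section 5

### A.1 Preliminary Lemmas

The learner processes rollouts in order and maintains the set $\mathcal V$ of verifiers consistent with all returns so far. A *batch* consists of $n'$ independent rollouts from one policy $\pi$. After a batch, the learner draws $j$ uniformly from $\{1,\dots,n'\}$. It then draws a *guess* $g$ uniformly from $\mathcal V$ as it stood just before rollout $j$. The *error* of the batch is

$$\epsilon=\mathbb E\,\mathbb P_{\rho,\pi}(R_g\ne R_r).$$

**Lemma A.1** (Total error). Adaptively chosen batches of fixed sizes $n'_i$ satisfy $\sum_i n'_i\epsilon_i\le d$.

*Proof.* Let $\mathcal V_j$ be the consistent set after rollout $j$ of a batch. Given the past, that rollout is a fresh sample from $\pi$. Hence

$$n'\epsilon=\mathbb E\sum_j\left(1-\frac{|\mathcal V_j|}{|\mathcal V_{j-1}|}\right)\le\mathbb E\log\frac{|\mathcal V_0|}{|\mathcal V_{n'}|}.$$

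The right side telescopes over batches, and $r$ is never removed. ∎

At a prefix $s$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi_b(\cdot\mid s))$. Set $\phi=(A_g)_+/\|(A_g)_+\|$, with $\phi=0$ if the denominator vanishes. For $\lambda\in[0,1]$, define

$$\pi_{g,\lambda}(a\mid s)=\pi_b(a\mid s)\big[1+\lambda(\phi(a)-\langle\phi,1\rangle)\big].$$

This is a distribution because $\phi\ge0$ and $\langle\phi,1\rangle\le1$. Its likelihood ratio has second moment at most $1+\lambda^2$.

Let $\Delta(s)=\|A_r-A_g\|$. Since $A_r$ has mean zero under $\pi_b$ and $z\mapsto z_+$ is 1-Lipschitz,

$$\mathbb E_{\pi_{g,\lambda}}[A_r]=\lambda\langle A_r,\phi\rangle\ge\lambda\big(\|(A_g)_+\|-\Delta(s)\big)\ge\lambda\big(\|(A_r)_+\|-2\Delta(s)\big).\tag{1}$$

Suppose the current policy follows $\pi_b$ after position $h_0$. A *pass* treats the next $M$ blocks of $t$ positions in order. For each block, it collects a batch of size $n'$ from the current policy and obtains a guess $g$. It then switches that block to $\pi_{g,\lambda}$, with $\lambda=\sqrt{\kappa/t}$.

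**Lemma A.2** (One pass). Suppose $t\ge\kappa$, $t\ge256H/(\nu\kappa M^2)$ and $h_0+Mt\le H/2$. Let $w=\mathbb P(T_r>h_0)$ and $w'=\mathbb P(T_r>h_0+Mt)$ under the resulting policy, averaged over training. Then

$$w'\le\frac w8+\frac{\kappa e^\kappa Md}{16n'}.$$

*Proof.* The value lies in $[0,1]$ and is constant once the problem is solved. Its expected increase during the pass is therefore at most $w$. Summing (1) over the positions of the pass and using Assumption 4.1 gives

$$w\ge\lambda\sqrt{\nu/H}\,Mt\,w'-2\lambda\sum_{h=h_0}^{h_0+Mt-1}\mathbb E\big[\Delta(s_h)\mathbf 1\{T_r>h\}\big].\tag{2}$$

The coefficient of $w'$ is at least $16$.

Let $\mathbb E_i$ average over training and over a fresh trace from the policy that generated batch $i$. That policy follows $\pi_b$ from the start of block $i$. From that point, $V_r-V_{g_i}$ is a martingale with terminal value $(R_r-R_{g_i})/H$. Orthogonality of its increments gives

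$$\sum_{h:\ h+1\in\text{block }i}\mathbb E_i[\Delta(s_h)^2]\le\epsilon_i.$$

Given the prefix at the start of block $i$, the likelihood ratio accumulated within the block has second moment at most $(1+\lambda^2)^t\le e^\kappa$. Using $\mathbf 1\{T_r>h\}\le\mathbf 1\{T_r>h_0\}$ and Cauchy–Schwarz,

$$\mathbb E\big[\Delta(s_h)\mathbf 1\{T_r>h\}\big]\le\sqrt{e^\kappa w\,\mathbb E_i[\Delta(s_h)^2]}.$$

By Cauchy–Schwarz over positions and Lemma A.1, the sum in (2) is at most $\sqrt{e^\kappa wMtd/n'}$. Thus

$$16w'\le w+2\sqrt{w\,\kappa e^\kappa Md/n'}\le2w+\kappa e^\kappa Md/n'.\qquad∎$$

### A.2 Proof of Theorem 5.1

The case $S=1$ is trivial. Otherwise choose $\ell$ with $4^\ell\le S/2<4^{\ell+1}$. Form $S$ groups of $\lfloor m/S\rfloor$ rounds. Each group supplies $n_0$ rollouts, where

$$n_0\ge N/(2S)\ge\kappa e^\kappa4^\ell d.$$

For $0\le k\le\ell$, pass $k$ uses

$$M_k=4^{\ell-k},\qquad t_k=\left\lceil\frac{256H}{\nu\kappa M_k^2}\right\rceil,\qquad n'_k=2^kn_0.$$

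Together these passes need $\sum_k2^kM_k\le S$ groups. Since $\kappa M_k\le\sqrt H$, the quantity inside the ceiling is at least $\kappa\ge1$. Hence $t_k\ge\kappa$, and pass $k$ covers at most $L_k=4^kL_0$ positions, where $L_0=512H/(\nu\kappa4^\ell)$.

Starting from $\pi_b$, run the passes consecutively while $k\le\ell$ and $L_k\le H/4$. They cover at most $H/3$ positions. Let $k^*$ be the first index not run, and let $w_k$ be the probability of being unsolved after $k$ passes. Lemma A.2 gives $w_{k+1}\le w_k/8+8^{-k}/16$, so $w_k\le(k+1)8^{-k}$ by induction. Therefore

$$\mathbb E\min\{T_r,H\}\le\sum_{k<k^*}w_kL_k+w_{k^*}H\le4L_0+w_{k^*}H.$$

If $4^{k^*}L_0>H/4$, the last term is at most $4(k^*+1)2^{-k^*}L_0\le4L_0$. Otherwise $k^*=\ell+1$, and $\kappa\le1+\log(8\cdot4^\ell)$ gives

$$\frac{w_{k^*}H}{L_0}\le\frac{(\ell+2)2^{-\ell}\kappa}{4096}\le1.$$

In both cases $\mathbb E\min\{T_r,H\}\le8L_0\le2^{15}H/(\nu\kappa S)$. Each update changes one block, so its $\chi^2$-divergence is at most $(1+\lambda^2)^t-1\le e^\kappa-1$. ∎

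### A.3 Proof of Proposition 5.2

Let $\epsilon=d/N$ and $h_0=\lceil H\epsilon^{1/K}\rceil\ge\sqrt H$. If $h_0\ge H$, the claim follows from $\bar\xi\ge1$. Otherwise, let $h_j=2^jh_0$ for $0\le j<I$ be all such thresholds below $H$. They satisfy

$$q_j:=\mathbb P(\mathrm{NB}(K,p)\le h_j)\ge\binom{h_j}{K}p^K(1-p)^H\ge c\,2^{jK}\epsilon.$$

Use two batches of $\lfloor m/2\rfloor n\ge N/3$ rollouts. The first is drawn from $\pi_b$ and yields a guess $g$. On each prompt, let $\pi_j$ be $\pi_b$ conditioned on $T_g\le h_j$. The second batch is drawn from the uniform mixture of the $\pi_j$ and yields $g'$.

Define $e(x)=\pi_b(R_g\ne R_r\mid x)$ and $e_j(x)=\pi_j(R_{g'}\ne R_r\mid x)$. Lemma A.1 gives $\mathbb Ee\le3\epsilon$ and $\sum_j\mathbb Ee_j\le3I\epsilon$.

Accept $j$ at $x$ if $\pi_j(T_{g'}\le h_j\mid x)\ge1/2$. For the least accepted $j$, output $\pi_j$ conditioned on that event. If none is accepted, output $\pi_b$.

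A rejected $j$ has $e(x)/q_j+e_j(x)>1/2$. Since $h_j=h_0+\sum_{i<j}h_i$ and $2^Ih_0\ge H$, the expected truncated time on $x$ is at most

$$h_0+\sum_{j\text{ rejected}}h_j+2H\sum_je_j(x).$$

Its expectation is at most $h_0+6\epsilon\sum_jh_j/q_j+12HI\epsilon$. This is $O(H\epsilon^{1/K})$, because $K\ge2$ and $I\le1+\log_2(1/\epsilon)$. ∎

## Appendix B. Proofs from Section 6

### B.1 Embedding a Martingale in the Gamma Law

Fix $1\le L\le H/8$. Let $b_1,b_2,\dots$ be independent uniform symbols from a finite alphabet. A *gadget* is a stopping time $1\le\sigma\le L$ together with a payoff $Y\in[1/4,1]$ that is determined at time $\sigma$ and has mean $1/2$.

Write $Y_h=\mathbb E[Y\mid b_{1:h}]$. The gadget is *active* if

$$\mathbb E\big[(Y_{h+1}-Y_h)_+^2\mid b_{1:h}\big]\ge2^{-10}/H\qquad\text{whenever }h<\sigma.$$

Let tokens be triples $(b_h,u_h,u'_h)$. Under $\pi_b$ all coordinates are independent, and $u_h,u'_h$ are uniform on $[0,1)$. Let $\eta_h=\mathbb P(T^0=h\mid T^0\ge h)$ for $T^0\sim\mathrm{NB}(K,p)$. A gadget and a shift $\omega\in[0,1)$ define the following verifier.

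1. At a step $h\le\sigma$, the problem is solved if $(u_h-\omega)\bmod1<\eta_h$. If it is unsolved at $\sigma$, use $u'_\sigma$ to draw a *count* from $\mathrm{Bin}(\sigma,p)$ conditioned to be less than $K$.
2. At a step $\sigma<h\le L$, the count increases by one if $u_h<p$.
3. The first step after $L$ with $u_h<2p$ is the *attempt*. It increases the count if $u'_h<Y$. After the attempt, the count increases whenever $u_h<p$.

The problem is also solved when the count reaches $K$. A finite family of these verifiers compares $u_h$ and $u'_h$ with finitely many thresholds. Merging values into intervals therefore makes the token set finite.

**Lemma B.1** (Embedding). This verifier satisfies Assumption 4.2. If the gadget is active, it satisfies Assumption 4.1 with a constant $\nu_0(K,\xi_0)>0$.

*Proof.* **Base law.** Condition on the whole sequence $b$. Call the *outcome at $L$* the solution time if that is at most $L$, and otherwise the count at $L$. By rules 1 and 2, this outcome has the same law as in the $K$-insight process, whatever $b$ is. It is therefore independent of $Y$.

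Given the outcome, the attempt succeeds with probability $\mathbb EY=1/2$. Each step after $L$ thus increases the count with conditional probability $p$, both before and after the attempt. Hence $T\sim\mathrm{NB}(K,p)$.

**An event of constant probability.** For $h\le H/2+1$ and $0\le j\le K$, let $E_{h,j}$ be the event that:

- exactly $j$ steps in $(h,3H/4]$ have $u<2p$;
- these steps lie in $(H/2+1,5H/8]$ and have $u<p$ and $u'<1/4$.

Since $pH=K\xi_0$,

$$\mathbb P(E_{h,j})\ge\binom{\lfloor H/9\rfloor}{j}(p/4)^j(1-2p)^H\ge c_1$$

for some $c_1(K,\xi_0)>0$. If $h\ge\sigma$, then on this event exactly these $j$ steps increase the count during $(h,3H/4]$.

**Counting prefixes.** Consider an unsolved prefix $s$ of length $h\in[\sigma,H/2)$ with count $k$. Call the next token *good* if $u<p$ and $u'<1/4$, and *idle* if $u\ge2p$. All idle tokens lead to the same value.

Extend a good copy and an idle copy by the same future tokens. The good copy starts one count ahead. The idle copy can gain on it at most once, at its attempt, so the good copy finishes no later. On $E_{h+1,K-k-1}$, the good copy finishes by $5H/8$ and the idle copy after $3H/4$. Their values therefore differ by at least $c_1/8$.

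Moreover, $V(s)\le V(\text{idle})+2p$. So with probability $p/4$ the advantage is at least $c_1/8-2p\ge c_1/16$. This gives the required bound.

**Gadget prefixes.** Consider an unsolved prefix $s_h$ with $h<\sigma$. Given $s_h$ and all of $b$, the outcome at $L$ has its $K$-insight law conditioned on $T>h$. The expected normalized return is therefore $\alpha_h+\gamma_hY$, where $\alpha_h$ and $\gamma_h$ do not depend on $b$. Here $\gamma_h$ is the gain from forcing the attempt to succeed rather than fail.

Success never delays a solution. If the count at $L$ is zero and $E_{L,K}$ occurs, success raises the normalized return by at least $1/8$. Hence $\gamma_h\ge(1-p)^Hc_1/8\ge c$.

We have $\mathbb E[A(s_h,a_{h+1})\mid s_h,b_{h+1}]=\gamma_h(Y_{h+1}-Y_h)$. By Jensen's inequality,

$$\mathbb E[A_+^2\mid s_h]\ge\gamma_h^2\,\mathbb E\big[(Y_{h+1}-Y_h)_+^2\mid b_{1:h}\big]\ge c/H.\qquad∎$$

### B.2 Reduction to Early Stopping

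Let $\rho$ be uniform on $D$ prompts. A *query* is a training prompt and trace, and its answer is the return. The *test trace* is drawn from $\hat\pi$ on a fresh prompt.

**Lemma B.2** (Guessing). Give each prompt an independent secret. Suppose each query has a default answer and a set of secrets of probability at most $\beta$, such that the answer is the default unless the prompt's secret lies in that set. Call the latter event a *hit*. Then the test trace hits with probability at most $1/4+(4N/D+1)\beta$.

*Proof.* The test prompt $x$ is independent of training. By Markov's inequality, it receives more than $4N/D$ queries with probability at most $1/4$.

Fix $x$, the other secrets and all of the learner's randomness, including that used for the test trace. Consider the auxiliary interaction in which every query on $x$ receives its default answer. This interaction is independent of the secret of $x$. So its first $\lfloor4N/D\rfloor$ queries on $x$ and its test trace contain a hit with probability at most $(4N/D+1)\beta$.

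Outside these two events, induction over the queries shows that the real and auxiliary interactions coincide and that the test trace does not hit. ∎

Let $G$ satisfy $1\le(N/d)^{1/K}\le G\le\sqrt H/\Lambda$, and set

$$L=\left\lfloor\frac{c_0H}{\Lambda G}\right\rfloor,\qquad D=\left\lfloor\frac{d}{2(K+2)\Lambda}\right\rfloor.$$

The constants $C$ in the estimates below do not depend on $c_0$. We first choose $c_0$ small and then take $H$ large. In particular $1\le L\le H/8$. Since $C\Lambda\le d\le N$, we also have $D\ge1$ and $4N/D+1\le C\Lambda N/d$.

Give each prompt an independent shift $\omega_x$, uniform on the multiples of $H^{-K}$ in $[0,1)$. Call a trace *lucky* if $(u_h-\omega_x)\bmod1<\eta_h$ for some $h\le L$. A fixed trace is lucky with probability at most

$$\sum_{h\le L}(\eta_h+H^{-K})\le\frac{(Lp)^K}{(1-p)^L}+\frac{L}{H^K}\le C\Big(\frac LH\Big)^K\le\frac{Cc_0^Kd}{\Lambda^KN}.$$

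The answer to a trace that is not lucky does not depend on $\omega_x$. Conditioning on the gadgets and applying Lemma B.2, the test trace is lucky with probability at most $3/8$.

A trace that is not lucky and has $\sigma=L$ satisfies $T>L$. It therefore suffices to construct random active gadgets, independent of the shifts, such that $\log|\mathcal R|\le d$ and, for every learner,

$$\mathbb P(\text{the test trace has }\sigma<L)\le3/8.\tag{3}$$

Indeed, some verifier then has $\mathbb P(T>L)\ge1/4$, so $\bar\xi\le4H/L=O(\Lambda G)$. For that verifier, with probability at least $1/8$ over training, the output policy has $H/\mathbb E_{\hat\pi}[T]\le8H/L$. Thus the lower bounds also apply to high-probability guarantees on the untruncated relative budget.

The inactive gadget with $\sigma=L$ and $Y=1/2$, used with $G=(N/d)^{1/K}$, proves the claim in Remark 6.5.

Both constructions below use a length $t\le L$ and the threshold $W=\lceil2\sqrt{t\Lambda}\rceil\le3\sqrt{t\Lambda}$. Call a sequence of at most $L$ signs *fast* if some interval of at most $t$ positions has sum at least $W$ in absolute value. By Hoeffding's inequality and a union bound,

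$$\mathbb P(\text{uniform signs are fast})\le2L^2e^{-W^2/(2t)}\le\frac1{32N^2}.\tag{4}$$

### B.3 Proof of Theorem 6.1

Set $G=\sqrt{N/d}$ and $t=\lceil48^2L^2\Lambda/H\rceil$. For $c_0\le48^{-2}$ we have $t\le L$. Let $b_h=(\varepsilon_h,z_h)\in\{\pm1\}\times\{1,\dots,H\}$. Give each prompt an independent uniform secret $(\zeta,\zeta')\in\{1,\dots,H\}^2$. Then $\log|\mathcal R|\le D(K+2)\log H\le d$.

**The public walk.** Start a *run* with $X_0=0$. During a run, $X_h=X_{h-1}+\varepsilon_h$.

If the displacement since the start of the run reaches $W$ in absolute value, the run ends and that step is a *violation*. It is followed by $t$ *stall* steps, during which $X$ is constant, and then by a new run. A run that lasts $t$ steps without a violation is followed immediately by a new run.

Consecutive runs start at least $t$ steps apart. On every trace, therefore,

$$|X_h|\le W(L/t+1)\le6L\sqrt{\Lambda/t}\le\sqrt H/8\qquad(h\le L).$$

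**The hidden flag.** A flag is initially down. If it is up and the next symbol has $z_h=\zeta'$, the gadget *exits*. Otherwise, a violation lowers the flag, and a stall step with $z_h=\zeta$ raises it. Let $\sigma$ be the exit time, or $L$ if there is no exit by then.

**The payoff.** Define functions $U_h$ of $\varepsilon_{1:h}$ backward from $U_L=1/8$:

$$\begin{aligned}
\bar U_h&=\mathbb E\big[U_{h+1}\mathbf 1\{h+1\text{ is not a violation}\}\mid\varepsilon_{1:h}\big],\\
f_{h+1}&=H^{-1}\bar U_h\,\mathbf 1\{h+1\text{ is a stall step}\},\\
U_h&=\frac1{4H}+\Big(1-\frac1H\Big)\bar U_h-f_{h+1}.
\end{aligned}$$

Whether $h+1$ is a stall step is determined by $\varepsilon_{1:h}$. None of these quantities depends on the secret.

Put $P_h=1/2+X_h/\sqrt H-\sum_{i\le h}f_i$. For $h\le\sigma$, set

$$Y_h=\begin{cases}P_h+1/4&\text{at an exit},\\ P_h+U_h&\text{otherwise, if the flag is up},\\ P_h&\text{otherwise},\end{cases}$$

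and let $Y=Y_\sigma$.

This process is a martingale starting at $1/2$. With the flag down, a run step is symmetric, and a stall step has mean increment $\bar U_h/H-f_{h+1}=0$. With the flag up, the martingale identity is the recursion for $U_h$.

Backward induction gives $(1-2/H)\bar U_h\le U_h\le\bar U_h+1/(4H)$ and

$$0\le U_h\le\frac18+\frac{L}{4H}\le\frac5{32}.$$

Hence $0\le\sum_if_i\le1/32$ and $Y\in[1/4,1]$.

If $h$ is a stall step, a later violation requires the future signs to be fast. By (4), such a step has

$$U_h\ge\frac18\Big(1-\frac2H\Big)^L\cdot\frac12\ge\frac3{64}.$$

**Activity.** There are three cases.

- If the flag is down and the next step is a run step, the increment is $1/\sqrt H$ with probability $1/2$.
- If the flag is down and the next step is a stall step, the flag rises with probability $1/H$. The increment is then at least $3/64-1/H\ge1/32$.
- If the flag is up, the gadget exits with probability $1/H$. The increment is then at least $3/32-1/\sqrt H-1/H\ge1/32$.

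So the gadget is active.

**Hardness.** Say that a trace hits if the gadget exits or the flag is up at time $L$. Without a hit, $\sigma=L$ and $Y=P_L$, so the answer does not depend on $(\zeta,\zeta')$.

Fix a trace. Its stalls do not depend on the secret, and each is preceded by a violation. The flag can therefore be up at a given time only if $\zeta$ is among the at most $t$ symbols of the latest stall.

It follows that the flag is up at $L$ with probability at most $t/H$. An exit at a given step also requires $\zeta'=z_h$, so it has probability at most $t/H^2$. The hit probability is thus at most $\beta=2t/H$, and

$$(4N/D+1)\beta\le C\Lambda G^2\left(\frac{c_0^2}{\Lambda G^2}+\frac1H\right)\le Cc_0^2+\frac C\Lambda\le\frac18.$$

Conditioning on the shifts and applying Lemma B.2 gives (3). ∎

### B.4 Proof of Theorem 6.2

Set $G=m+(N/d)^{1/K}$ and $t=\lceil L/m\rceil$, and let $b_h\in\{\pm1\}$. Say that $b$ *opens* a key $\theta\in\{\pm1\}^L$ if $(b_h\theta(h))_{h\le L}$ is fast.

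**A small set of keys.** Put $\beta=3/(16N)$ and draw $M=\lceil(L+1)/\beta\rceil\le HN$ independent uniform keys. By (4), a fixed $b$ opens each with probability at most $\beta/6$.

Chernoff's bound states that a sum $Z$ of independent indicators satisfies $\mathbb P(Z\ge z)\le2^{-z}$ for $z\ge6\mathbb EZ$. So $b$ opens at least $\beta M$ keys with probability at most $2^{-L-1}$. A union bound over $b\in\{\pm1\}^L$ yields a multiset $\Theta$ of at most $HN$ keys, of which every $b$ opens at most a $\beta$ fraction.

Draw $\theta_1,\dots,\theta_{m+1}$ independently and uniformly from $\Theta$, and share them across all prompts. Then

$$\log|\mathcal R|\le(m+1)\Lambda+DK\log H\le d.$$

**The gadget.** Start at level $1$ with $X_0=0$. At level $j$, let $X_h=X_{h-1}+b_h\theta_j(h)$. Divide time into consecutive runs. If the displacement within a run reaches $W$ in absolute value, the run ends and the level increases by one. Otherwise the run ends after $t$ steps.

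Stop when the level reaches $m+2$ or at time $L$, and set $Y=1/2+X_\sigma/\sqrt H$.

At most $m$ runs last $t$ steps, at most $m+1$ increase the level, and at most one is unfinished. Hence

$$|X_\sigma|\le(2m+2)W\le12\sqrt{mL\Lambda+m^2\Lambda}\le12\sqrt{(c_0+1/\Lambda)H}\le\sqrt H/4.$$

Under uniform symbols, $X$ is a simple random walk. So this is an active gadget.

**Hardness.** If $b$ does not open $\theta_i$, its level never exceeds $i$. In that case $\sigma=L$, and $Y$ is determined by $b$ and $\theta_1,\dots,\theta_i$.

Condition on the shifts, and treat the test trace as a single query in round $m+1$. Consider the auxiliary interaction that answers round-$i$ queries with the level capped at $i$. Its round-$i$ queries are independent of $\theta_i$. The probability that, for some $i$, a round-$i$ query opens $\theta_i$ is therefore at most $(N+1)\beta\le3/8$.

Outside this event, the real and auxiliary interactions coincide round by round, and the test trace has $\sigma=L$. This proves (3). ∎

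### B.5 Proofs of Theorem 6.3 and Corollary 6.4

To bound $\Xi$ from above, apply whichever of Theorems 6.1 and 6.2 corresponds to the minimum defining $\Gamma$.

To bound it from below, apply Theorem 5.1 with $\kappa=1$ and $S=\lfloor\min\{m,\sqrt{N/(ed)}\}\rfloor$, using $\bar\xi\ge1$ if $S=0$. This gives $\Xi\ge c\min\{m,\sqrt{N/d}\}$. Proposition 5.2 gives $\Xi\ge c(N/d)^{1/K}$. Both results apply because $S$ and $(N/d)^{1/K}$ are at most $\Gamma\le\sqrt H$. Theorem 6.3 now follows from

$$\Gamma\le\min\{m,\sqrt{N/d}\}+(N/d)^{1/K}.$$

In Corollary 6.4, we have $\Lambda=\Theta(\log m)$ and $(N/d)^{1/K}=O(m)$. Theorem 6.2 gives $\Xi=O(m\log m)$. For large $m$, Theorem 5.1 applies with $S=m$ and $\kappa=\frac12\min\{a-1,1\}\log m$, and gives $\Xi=\Omega(m\log m)$. ∎
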